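# The Worst-Case Cost of Poisson Accounting for Fixed-Size Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how wrong a privacy guarantee can be when the noise is calibrated for Poisson subsampling but batches are sampled without replacement. Lebeda, Regehr, Kamath, and Steinke gave an example in which $\varepsilon\approx1$ becomes $\varepsilon>10$. We determine the worst case as the number of iterations $k$ grows.

First, take the Gaussian mechanism under the add/remove relation, run for at least one epoch, with a fixed reported guarantee $(\varepsilon,\delta)$ where $\delta\le1/2$. The worst true value of $\varepsilon$ is
$$\big(8\sqrt{\pi/5}+o(1)\big)\,\frac{m^{5/4}k^{3/8}}{\sqrt{\ln k}},$$
where $m$ is the Gaussian DP parameter matching $(\varepsilon,\delta)$.

Second, take any mechanism whose reported guarantee is computed from an add/remove dominating pair, with $\varepsilon\le1$ and $\delta\le1/4$. At sampling rate $\gamma$, it satisfies $\big(O(k^{2/5}+\ln(1/\delta)),\,O(\delta/\gamma)\big)$-DP. We construct noise distributions showing that the terms $k^{2/5}$ and $\delta/\gamma$ are each optimal up to powers of $\ln(1/\delta)$.

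## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD, [ACG+16]) owes much of its privacy to the random choice of batches. Standard accountants assume Poisson subsampling, while implementations often use batches of a fixed size.

Lebeda, Regehr, Kamath, and Steinke [LRKS24] showed that this mismatch matters. In a fixed-size batch a new record displaces another, so sampling without replacement (WOR) needs exactly twice the noise. They also found that the effect on $\varepsilon$ can far exceed a factor of two. With $k=10^4$ iterations, sampling rate $\gamma=10^{-3}$, noise multiplier $\sigma=0.8$, and $\delta=10^{-6}$, the Poisson accountant reports $\varepsilon=0.96$. The true value under WOR is $15.26$.

A single example leaves open whether the gap is bounded, and whether other mechanisms fare worse. Our aim is to find what a Poisson guarantee is worth in the worst case when the batches have a fixed size. We make the following contributions.

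- In Section 4, we find the worst case for the Gaussian mechanism as $k\to\infty$, including its leading constant. For a fixed reported add/remove guarantee with $\delta\le1/2$ and at least one epoch, it has order $k^{3/8}/\sqrt{\ln k}$. Multiplying the noise by any constant $\rho\in[1,2)$ only lowers the exponent to $1/2-\rho^2/8$.
- In Section 5, we compute the exponent in the same setting for each sampling rate $\gamma=k^{-a}$. We also extend the lower bound to reshuffling in every epoch, under the zero-out relation.
- In Section 6, we show that for any mechanism with an add/remove dominating pair, a reported guarantee with $\varepsilon\le1$ and $\delta\le1/4$ implies $\big(O(k^{2/5}+\ln(1/\delta)),O(\delta/\gamma)\big)$-DP. The conclusion holds under both add/remove and substitution.
- In Section 7, we construct additive noise attaining $k^{2/5}$, and additive noise attaining $\delta/\gamma$, up to powers of $\ln(1/\delta)$. For Laplace noise, with reported $\varepsilon=1$, fixed $\delta\le1/8$, and at least one epoch, the worst case is $\Theta(k^{1/3})$.

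## 2 Preliminaries

**Definition 1 (Hockey-stick Divergence).** For $\alpha\ge0$, let $H_\alpha(P\|Q)=\sup_S\,\big(P(S)-\alpha Q(S)\big)$. Let $\varepsilon_\delta(P,Q)$ be the least $\varepsilon\ge0$ for which both $H_{e^\varepsilon}(P\|Q)$ and $H_{e^\varepsilon}(Q\|P)$ are at most $\delta$.

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\varepsilon_\delta(\mathcal M(D),\mathcal M(D'))\le\varepsilon$ for all neighbouring $D,D'$. The privacy loss $Z=\ln\frac{dP}{dQ}(y)$ with $y\sim P$, which may be infinite, satisfies
$$H_{e^\varepsilon}(P\|Q)=\mathbb E\,(1-e^{\varepsilon-Z})_+\le\Pr[Z>\varepsilon].\tag{1}$$

**Definition 2 (Subsampling).** Let $\mathcal M$ take a multiset of records as input. The mechanism $\mathcal M_{Poisson}$ runs $\mathcal M$ on a batch that contains each record independently with probability $\gamma$. The mechanism $\mathcal M_{WOR}$ runs it on $b$ distinct records chosen uniformly at random.

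For $\mathcal M_{WOR}$, neighbouring datasets have sizes $n$ and $n-1$ under add/remove, and size $n$ under substitution. We assume $b<n$ and set $\gamma=b/n$. We call $k\gamma$ the number of epochs. All $k$ outputs are released, and each iteration may depend on earlier outputs.

**Definition 3 (Dominating Pair [ZDW22]).** The pair $(P,Q)$ dominates $\mathcal M$ if $H_\alpha(\mathcal M(D)\|\mathcal M(D'))\le H_\alpha(P\|Q)$ for all $\alpha\ge0$ and all ordered pairs of neighbours, whatever the earlier outputs.

We write $P_\gamma=(1-\gamma)Q+\gamma P$.

**Theorem 4 ([ZDW22, Theorems 10 and 11], [LRKS24, Section 4]).**

1. *If $(P,Q)$ dominates $\mathcal M$ under add/remove, then $k$ iterations of $\mathcal M_{Poisson}$ satisfy $(\varepsilon_\delta(P_\gamma^k,Q^k),\delta)$-DP under add/remove.*
2. *Let $\mathcal M$ sum records from $[-1,1]$ and add Gaussian or Laplace noise with law $Q$. Under add/remove, the optimal $\varepsilon$ for $k$ iterations is exactly $\varepsilon_\delta(P_\gamma^k,Q^k)$. Here $P$ is $Q$ shifted by $1$ for $\mathcal M_{Poisson}$, and by $2$ for $\mathcal M_{WOR}$.*

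In the setting of part 1, we say that the Poisson accountant *certifies* $(\varepsilon,\delta)$ if $\varepsilon_\delta(P_\gamma^k,Q^k)\le\varepsilon$. For any additive noise, the pair with shift $2$ is produced under WOR, up to translation, by
$$D=(-1,\dots,-1,1),\qquad D'=(-1,\dots,-1).\tag{2}$$
Here $D'$ may have size $n-1$ or $n$, so our lower bounds for WOR hold under both relations.

Given $(P,Q)$, we write
$$L=dP/dQ\in[0,\infty],\qquad Y=\gamma L,\qquad W=Y-\gamma.$$
Thus $dP_\gamma/dQ=1+W$. Expectations of these variables are taken under $Q$.

We use two elementary estimates for composition. The first involves the squared Hellinger distance $\mathrm{Hel}(P,Q)=1-\int\sqrt{dP\,dQ}$. It is at least $\frac12\big(\sqrt{P(S)}-\sqrt{Q(S)}\big)^2$ for every event $S$.

**Lemma 5.** *If $H_{e^\varepsilon}(P^k\|Q^k)\le\delta<1$, then $k\,\mathrm{Hel}(P,Q)\le\frac\varepsilon2+\ln\frac1{1-\delta}$.*

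*Proof.* We have $1-\delta\le\int\min\{dP^k,e^\varepsilon dQ^k\}\le e^{\varepsilon/2}(1-\mathrm{Hel}(P,Q))^k$. ∎

For the second, let $\varphi(t)=(1+t)\ln(1+t)-t$ and $\xi(t)=(1+t)\ln^2(1+t)$. Both are nonnegative. On $[0,\infty)$ both are increasing, and both are $O(t^s)$ for each fixed $s\in(1,2]$.

**Lemma 6.** *Let $P$ and $Q$ be mutually absolutely continuous, let $\gamma\le1/2$, and suppose $V=k(\mathbb E\xi(Y)+2\gamma^2)$ is finite. Then, with constants depending only on $\delta'\in(0,1)$,*
$$k\,\mathbb E\varphi(W)-O(1+\sqrt V)\ \le\ \varepsilon_{\delta'}(P_\gamma^k,Q^k)\ \le\ k\,\mathbb E\varphi(Y)+k\gamma^2+O(\sqrt V).$$

*Proof.* Since $\mathbb EW=0$, the privacy loss of $(P_\gamma,Q)$ has mean $\mathbb E\varphi(W)$ and second moment $\mathbb E\xi(W)$. That of $(Q,P_\gamma)$ has mean $\mathbb E[W-\ln(1+W)]$ and second moment $\mathbb E\ln^2(1+W)$.

If $W\ge0$, then $W-\ln(1+W)\le\varphi(W)\le\varphi(Y)$ and $\ln^2(1+W)\le\xi(W)\le\xi(Y)$. If $-\gamma\le W<0$, the integrands of the means are at most $\gamma^2$, and those of the second moments are at most $2\gamma^2$.

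In both directions the composed loss therefore has mean at most $k\,\mathbb E\varphi(Y)+k\gamma^2$ and variance at most $V$. The upper bound follows from (1) and Chebyshev's inequality. For the lower bound, apply Chebyshev's inequality to $H_{e^\varepsilon}(P_\gamma^k\|Q^k)\ge(1-e^{-t})\Pr[Z\ge\varepsilon+t]$, with $t$ a large constant. ∎

## 3 Related Work

The closest work is [LRKS24], from which we take the question and the datasets (2). Chua et al. [CGK+24a, CGK+24b] separated shuffling from Poisson subsampling by evaluating lower bounds numerically, and [ABDH24] observed that gap through audits. We are not aware of an earlier determination of the worst-case gap for sampling without replacement.

Accountants for fixed-size batches were developed in [BBG18, WBK20, ZDW22, BEBP24, Bok26]. They start from the base mechanism, whereas we start from the reported guarantee. The asymptotic comparisons in [BEBP24, Bok26] keep $\sigma$ fixed, but the worst case has $\sigma$ decreasing slowly with $k$. Feldman, McMillan, and Talwar [FMT26] avoid the doubled sensitivity by changing the algorithm.

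The Gaussian pair $(P_\gamma^k,Q^k)$ is the sparse mixture testing problem of Ingster [Ing97] and Donoho and Jin [DJ04]. The curve $J(a,w)=1$ below is their detection boundary. Cai and Wu [CW14] computed Hellinger exponents for this problem, and Ligo et al. [LMV15] studied error rates above the boundary. The Hellinger exponent in Lemma 8 and the normal limit in Lemma 10 are known in substance from this literature; see also [BDLS20] for fixed $\sigma$. We prove both for completeness.

Section 6 uses the coupling and convexity argument of [BBG18], together with group privacy. Sections 6 and 7 use the moment method of [ACG+16].

## 4 Worst-case Gap for the Gaussian Mechanism

In this section $Q=\mathcal N(0,1)$ and $P=\mathcal N(\mu,1)$, and we write $\mathcal E_\delta(k,\gamma,\mu)=\varepsilon_\delta(P_\gamma^k,Q^k)$. By Theorem 4, with $\mu=1/\sigma$ the Poisson accountant reports $\mathcal E_\delta(k,\gamma,\mu)$. The true value under WOR and add/remove is $\mathcal E_\delta(k,\gamma,2\mu)$.

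Fix $\varepsilon>0$, $\delta\in(0,1/2]$, and $\delta'\in(0,1)$. Define $m>0$ by
$$H_{e^\varepsilon}(\mathcal N(m,1)\|\mathcal N(0,1))=\delta.$$
The left side is strictly increasing in $m$. Call $(\gamma,\mu)$ *admissible* for $k$ if $\gamma\in[1/k,1)$ is rational and $\mathcal E_\delta(k,\gamma,\mu)\le\varepsilon$. Requiring one epoch excludes the degenerate case in which $\delta$ alone covers the probability that a record is ever sampled.

**Theorem 7.** *Fix $c>1$ and let $\tau=1+1/c^2$. As $k\to\infty$,*
$$\sup_{(\gamma,\mu)\text{ admissible}}\mathcal E_{\delta'}(k,\gamma,c\mu)=(C_\tau+o(1))\,\frac{m^\tau k^{1-\tau/2}}{\sqrt{\ln k}},\qquad C_\tau=\frac{\sqrt{\pi/(2\tau)}}{(\tau-1)\sin(\pi(\tau-1))}.$$
*Sampling without replacement is the case $c=2$, where the right side is $\big(8\sqrt{\pi/5}+o(1)\big)\,m^{5/4}k^{3/8}/\sqrt{\ln k}$.*

The theorem rules out two tempting repairs. Relaxing $\delta$ to any constant $\delta'<1$ affects only the $o(1)$ term. Multiplying the calibrated noise by $\rho\in[1,2)$ corresponds to $c=2/\rho$, which leaves the positive exponent $1/2-\rho^2/8$.

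The exponent comes from a moment identity. We have $L=L_\mu=e^{\mu X-\mu^2/2}$ with $X\sim\mathcal N(0,1)$, so $\mathbb EY^s=\gamma^se^{s(s-1)\mu^2/2}$. Hence
$$\mathbb E(\gamma L_{c\mu})^\tau=(\gamma^2e^{\mu^2})^{\tau/2}=\big(\mathbb E(\gamma L_\mu)^2\big)^{\tau/2}.\tag{3}$$
This is the equality case of Nelson's hypercontractive inequality. In the decisive regime, calibration makes the second moment on the right about $m^2/k$. For $c=2$ this fixes the moment of order $5/4$ at about $k^{-5/8}$ per iteration.

We need three lemmas to locate that regime. Under the measure reweighted by $Y^s/\mathbb EY^s$, the variable $\ln Y$ is normal with variance $\mu^2$ and mean
$$y_s=\ln\gamma+(s-\tfrac12)\mu^2=\tfrac{d}{ds}\ln\mathbb EY^s.$$
For $f\ge0$ it follows that
$$\mathbb Ef(Y)=\frac{\mathbb EY^s}{\mu\sqrt{2\pi}}\int_0^\infty\frac{f(t)}{t^{s+1}}\exp\Big(-\frac{(\ln t-y_s)^2}{2\mu^2}\Big)\,dt.\tag{4}$$

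Let $\psi(t)=\min\{|t|,t^2\}$. For $t\ge-1$ we have $\psi(t)/6\le(\sqrt{1+t}-1)^2\le\psi(t)$. On the event $X\le-1$ we have $L\le e^{-\mu}\le1-\min\{\mu,1\}/2$. These two facts give
$$\mathrm{Hel}(P_\gamma,Q)=\Theta(\mathbb E\psi(W)),\qquad\mathbb E\psi(W)=\Omega(\gamma^2\min\{\mu,1\}^2).\tag{5}$$

Finally, for $a,w\ge0$ define
$$J(a,w)=\max_{1\le s\le2}s\Big(a-\frac{(s-1)w}2\Big)=\begin{cases}2a-w&\text{if }w\le2a/3,\\ (a+w/2)^2/(2w)&\text{if }2a/3<w<2a,\\ a&\text{if }w\ge2a.\end{cases}$$

**Lemma 8.** *Let $k\to\infty$ with $\gamma\le1/2$, $\mu\ge1$, $\gamma=k^{-a+o(1)}$, and $\mu^2=(w+o(1))\ln k$. Then*
$$\mathrm{Hel}(P_\gamma,Q)=k^{-J(a,w)+o(1)},\qquad1+\mathcal E_{\delta'}(k,\gamma,\mu)=k^{\max\{0,\,1-J(a,w)\}+o(1)}.$$

*Proof.* Let $s$ minimize $\mathbb EY^s$ over $[1,2]$. Then $\mathbb E\psi(Y)\le\mathbb EY^s=k^{-J+o(1)}$. For a matching lower bound, consider the reweighted measure. One of the following holds.

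- Either $s=2$ and $y_s<0$, or $s=1$ and $y_s>0$. Then $\psi(Y)=Y^s$ with probability at least $1/2$.
- We have $y_s=0$. Then $|\ln Y|\le1$ with probability $\Omega(1/\mu)$, and on this event $\psi(Y)\ge Y^s/e$.

Thus $\mathbb E\psi(Y)=k^{-J+o(1)}$. Next, $\psi(W)\le\psi(Y)+\gamma^2$ and $\psi(Y)\le4(\psi(W)+\gamma^2)$. Together with (5) and $J\le2a$, this proves the first claim.

The lower bound in the second claim now follows from Lemma 5. For each fixed $s\in(1,2]$, Lemma 6 gives the upper bound $O(1+k\,\mathbb EY^s+k\gamma^2)$. Let $s$ approach a maximizer in the definition of $J$. ∎

**Lemma 9.** *For large $k$, all admissible $(\gamma,\mu)$ satisfy the following, with constants depending only on $\varepsilon,\delta,\delta',c$.*

1. *$k\gamma^2\min\{\mu,1\}^2=O(1)$.*
2. *$\mu^2\le9\ln k$.*
3. *If $\mu\le1$, then $\mathcal E_{\delta'}(k,\gamma,c\mu)=O(1)$.*

*Proof.* Part 1 follows from Lemma 5 and (5).

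For part 2, suppose $\mu^2>9\ln k$, and consider the event that some output exceeds $\mu/2$. Under $Q^k$ its probability is at most $ke^{-\mu^2/8}\le k^{-1/8}$. Under $P_\gamma^k$ it is at least $(1-(1-\gamma)^k)\Pr[X>-\mu/2]\ge1-1/e-o(1)$. This contradicts $\delta\le1/2$.

For part 3, let $L=L_{c\mu}$. The two $\chi^2$-divergences of one iteration are $\mathbb EW^2$ and $\mathbb E[W^2/(1+W)]$. Since $1+W\ge\min\{1,L\}$, both are at most
$$\gamma^2\,\mathbb E\big[(L-1)^2(1+1/L)\big]=2\gamma^2(e^{c^2\mu^2}-1)=O(1/k),$$
where the last step uses part 1. In either direction the composed loss has $\mathbb Ee^Z=(1+\chi^2)^k=O(1)$. Apply (1) and Markov's inequality. ∎

**Lemma 10.** *Suppose $\mu\to\infty$, $\ln(1/\gamma)/\mu^2\to g>3/2$, and $j\gamma^2e^{\mu^2}\to v^2$, where $j$ is an integer and $0<v<\infty$. Then both $H_{e^\varepsilon}(P_\gamma^j\|Q^j)$ and $H_{e^\varepsilon}(Q^j\|P_\gamma^j)$ converge to $H_{e^\varepsilon}(\mathcal N(v,1)\|\mathcal N(0,1))$.*

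*Proof.* We have $\mathbb EW=0$ and $j\,\mathbb EW^2\to v^2$. For $0<\eta<\min\{1,2g-3\}$,
$$j\,\mathbb E|W|^{2+\eta}\le2j\,\mathbb EY^{2+\eta}=2j\gamma^2e^{\mu^2}\big(\gamma e^{(3+\eta)\mu^2/2}\big)^\eta\to0.$$
This is Lyapunov's condition. So for $j$ independent copies, $\sum W_i$ converges in law to $\mathcal N(0,v^2)$, and $\sum W_i^2\to v^2$ in probability.

Eventually $W\ge-1/2$, so $\ln(1+W)=W-W^2/2+O(|W|^{2+\eta})$. Hence, under $Q^j$, the logarithm of $R=\prod(1+W_i)$ converges in law to $\mathcal N(-v^2/2,v^2)$. The two divergences are $1-\mathbb E\min\{R,e^\varepsilon\}$ and $\mathbb E(1-e^\varepsilon R)_+$. Both integrands are bounded and continuous, so the divergences converge to those of the Gaussian pair, which is symmetric. ∎

*Proof of Theorem 7.* Integrating by parts twice gives
$$I:=\int_0^\infty\frac{\varphi(t)}{t^{\tau+1}}\,dt=\frac1{\tau(\tau-1)}\int_0^\infty\frac{t^{1-\tau}}{1+t}\,dt=\frac{\pi}{\tau(\tau-1)\sin(\pi(\tau-1))}.$$
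Thus $C_\tau=I\sqrt{\tau/(2\pi)}$. The corresponding integral of $\xi$ is also finite, because $1<\tau<2$.

**Upper bound.** It suffices to show that every admissible sequence with $k\to\infty$ has a subsequence obeying the bound. By Lemma 9 we may assume that $\mu>1$, that $k\gamma^2=O(1)$, and that $\ln(1/\gamma)/\ln k\to a$ and $\mu^2/\ln k\to w$ for finite $a,w$. Lemmas 5 and 8 then give $J(a,w)\ge1$.

Let $s$ attain $J(a,w)$, and put $s'=1+(s-1)/c^2$. Then
$$J(a,c^2w)\ \ge\ s'\Big(a-\frac{(s-1)w}2\Big)\ =\ \frac{s'}s\,J(a,w)\ \ge\ \frac{s'}s\ \ge\ \frac\tau2.\tag{6}$$
The last inequality is strict unless $s=2$. If $J(a,c^2w)>\tau/2$, then Lemma 8 gives a bound smaller than the claimed one by a power of $k$.

Otherwise equality holds throughout (6). Then $s=2$ and $2a-w=1$. Moreover, the interior point $s'=\tau$ attains $J(a,c^2w)$, so $a=(\tau-\frac12)c^2w$. Solving these equations gives
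$$a=(1+c^2/2)\,w,\qquad w=\frac1{1+c^2},\qquad c^2\mu^2\sim\frac{\ln k}\tau.\tag{7}$$

We claim that $\limsup k\gamma^2e^{\mu^2}\le m^2$. If not, then for some $v>m$ the integer $j=\lfloor v^2/(\gamma^2e^{\mu^2})\rfloor$ is at most $k$ infinitely often. We have $\gamma^2e^{\mu^2}=k^{-1+o(1)}\to0$ and $a/w>3/2$, so Lemma 10 applies to the first $j$ iterations. Their divergence tends to a limit above $\delta$, which contradicts admissibility.

Now apply (4) with $c\mu$ in place of $\mu$ and with $s=\tau$, bounding the exponential factor by $1$. By (3) and (7),
$$k\,\mathbb E\varphi(\gamma L_{c\mu})\le\frac{k(\gamma^2e^{\mu^2})^{\tau/2}\,I}{c\mu\sqrt{2\pi}}\le(C_\tau+o(1))\frac{m^\tau k^{1-\tau/2}}{\sqrt{\ln k}}.$$
The same calculation for $\xi$ gives $V=O(k^{1-\tau/2})$. The remaining terms in Lemma 6 are therefore negligible.

**Lower bound.** Fix $0<v<m$ and choose
$$\mu^2=\frac{\ln(k/v^2)}{1+c^2},\qquad\frac1\gamma=\big\lceil e^{(1+c^2/2)\mu^2}\big\rceil.\tag{8}$$
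Then $k\gamma\to\infty$ and $k\gamma^2e^{\mu^2}\to v^2$. By Lemma 10, these parameters are admissible for large $k$.

At shift $c\mu$ we have $y_\tau\to0$. Apply (4) to $f(t)=\varphi(t-\gamma)$ with $s=\tau$. By Fatou's lemma the integral is at least $I-o(1)$, so
$$k\,\mathbb E\varphi(\gamma L_{c\mu}-\gamma)\ge(C_\tau-o(1))\frac{v^\tau k^{1-\tau/2}}{\sqrt{\ln k}}.$$
Again $V=O(k^{1-\tau/2})$. Apply Lemma 6 and let $v$ increase to $m$. ∎

## 5 Dependence on the Sampling Rate and Scheme

In this section we identify the sampling rates at which the gap is polynomial. We keep the setting of Section 4, with $c=2$.

**Proposition 11.** *Let $\gamma\in[1/k,1)$ be rational with $\gamma=k^{-a+o(1)}$, and let $\mu$ be the largest admissible value. Then $1+\mathcal E_{\delta'}(k,\gamma,2\mu)=k^{\theta(a)+o(1)}$, where*
$$\theta(a)=\begin{cases}0&\text{if }0\le a\le1/2,\\ 6a-3&\text{if }1/2\le a\le6/11,\\ 1-\dfrac{(5a-2)^2}{16a-8}&\text{if }6/11\le a\le2/3,\\ 1-a&\text{if }2/3\le a\le1.\end{cases}$$

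The gap opens when $\gamma$ falls below $k^{-1/2}$, and it peaks at $\theta(3/5)=3/8$. Once $\gamma\le k^{-2/3}$, the true $\varepsilon$ has the same exponent as the number of epochs.

*Proof.* We argue along subsequences, as in the proof of Theorem 7.

First let $a\le1/2$ or $a=1$. If $\mu\le1$, use Lemma 9. Otherwise we may assume $\mu^2/\ln k\to w$ with $J(a,w)\ge1$. When $a\le1/2$, this forces $a=1/2$ and $w=0$. When $a=1$, we have $J(1,\cdot)\ge1$. In both cases $J(a,4w)\ge1$, and Lemma 8 gives exponent $0$.

Now let $1/2<a<1$. On $[0,2a]$ the function $J(a,\cdot)$ decreases strictly from $2a$ to $a$, and afterwards it is constant. So $J(a,w)=1$ has a unique solution $w(a)$.

If $\mu^2=w\ln k$ with $0<w<w(a)$, then $k\,\mathrm{Hel}(P_\gamma,Q)\to0$ by Lemma 8. The total variation distance between $P_\gamma^k$ and $Q^k$ then tends to $0$, so this $\mu$ is eventually admissible. Limits above $w(a)$ are excluded by Lemmas 5, 8, and 9. The largest admissible value thus has $\mu^2/\ln k\to w(a)$, and Lemma 8 gives the exponent $1-J(a,4w(a))$.

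For $a\le3/4$ we have $w(a)=2a-1$, and substituting gives the stated formula. For $a>3/4$ we have $w(a)\ge1/2$, so $J(a,4w(a))=a$. ∎

**Reshuffling.** The parameters (8) are also bad when the dataset is freshly permuted and cut into batches in every epoch. We use the datasets and the threshold test of Chua et al. [CGK+24a]. Their neighbouring relation, zero-out, replaces one record by $0$. The Poisson accountant is the same for this relation as for add/remove.

**Proposition 12.** *Take the parameters (8) with $c=2$ and fixed $0<v<m$. With reshuffling in every epoch, the Gaussian mechanism is $(\varepsilon',\delta')$-DP under zero-out only if $\varepsilon'=\Omega(k^{3/8}/\sqrt{\ln k})$.*

*Proof.* An epoch has $T=1/\gamma\sim e^{3\mu^2}$ batches. Compare $(-1,\dots,-1,1)$ with $(-1,\dots,-1,0)$. After translation and scaling, an epoch outputs $T$ independent standard normal variables. One of them, chosen uniformly, is shifted by $2\mu$ for the first dataset and by $\mu$ for the second.

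Let $z=e^{-\mu^2/8}/(\mu\sqrt{2\pi})$, and consider the event that the largest output exceeds $5\mu/2$. For the first dataset its probability is at least $\Pr[X>\mu/2]\sim2z$. For the second it is at most
$$T\Pr[X>5\mu/2]+\Pr[X>3\mu/2]\sim2z/5.$$
One epoch therefore has squared Hellinger distance $\Omega(z)$. There are $\lfloor k\gamma\rfloor\sim v^2e^{2\mu^2}$ independent full epochs, so Lemma 5 gives $\varepsilon'=\Omega(e^{15\mu^2/8}/\mu)$. Finally, $e^{5\mu^2}=k/v^2$. ∎

## 6 An Upper Bound for Arbitrary Mechanisms

In this section we assume nothing about the mechanism beyond the accountant's certificate.

**Theorem 13.** *There is an absolute constant $C$ with the following property. Let $(P,Q)$ dominate $\mathcal M$ under add/remove. Suppose that with this pair the Poisson accountant certifies $(\varepsilon,\delta)$ for $k$ iterations at rate $\gamma=b/n$, where $\varepsilon\le1$ and $0<\delta\le1/4$. Then $k$ iterations of $\mathcal M_{WOR}$ satisfy*
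$$\big(C(k^{2/5}+\ln(1/\delta)),\ C\delta/\gamma\big)\text{-DP}$$
*under both add/remove and substitution.*

For example, a reported $\delta=1/n$ becomes $O(1/b)$. The proof first turns the certificate into information about the base mechanism. It then treats the displacement of a record as a removal followed by an addition. The exponent $2/5$ comes from splitting the privacy loss between these two moves in the ratio $1:2$.

**Lemma 14.** *Suppose $H_e(P_\gamma^k\|Q^k)\le\delta\le1/4$, and let $S=\{L>11/\gamma\}$. Then*
$$P(S)\le\frac{3\delta}{k\gamma},\qquad\mathbb E\big[(L-1)^2\mathbf 1_{S^c}\big]\le\frac{40}{k\gamma^2}.$$

*Proof.* Mark each output that lies in $S$. If $P_\gamma(S)>1/k$, discard marks with independent coins, so that an output is marked with probability $p=\min\{P_\gamma(S),1/k\}$ under $P_\gamma$. Under $Q$ it is marked with probability at most $p/11$. Considering the event that some output is marked gives
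$$(1-1/e)\,kp\le1-(1-p)^k\le e\,kp/11+\delta.$$
So $kp\le3\delta<1$. Hence $p=P_\gamma(S)\ge\gamma P(S)$, which proves the first claim.

Outside $S$ we have $1+W\le12$, so $W^2\le20(\sqrt{1+W}-1)^2$. By Lemma 5, $\mathbb E(\sqrt{1+W}-1)^2\le2\,\mathrm{Hel}(P_\gamma,Q)\le2/k$. ∎

**Lemma 15.** *In the setting of Theorem 13, let $\Lambda=(80/k)^{3/5}$ and $\delta_1=36\delta/(k\gamma)$. For all $x>0$ and all ordered pairs of neighbours under either relation,*
$$H_{1+x}\big(\mathcal M_{WOR}(D)\,\|\,\mathcal M_{WOR}(D')\big)\le G(x):=\Lambda(x^{-3/5}+x^{-1/5})+\delta_1.$$

*Proof.* Put $h(\alpha)=H_\alpha(P\|Q)$, $\eta=3\delta/(k\gamma)$, and $\beta=10/(k\gamma^2)$. For $\alpha>1$ we have $(L-\alpha)_+\le(L-1)^2/(4(\alpha-1))$. Lemma 14 thus gives
$$h(\alpha)\le\eta+\frac\beta{\alpha-1}\quad(\alpha>1),\qquad h(\alpha)\le\eta\quad(\alpha\ge11/\gamma).$$

Let $h_2(\alpha)$ be the supremum of $H_\alpha(\mathcal M(B)\|\mathcal M(B'))$ over batches that differ by at most one substitution. Passing through the batch with the substituted record removed gives $h_2(uu')\le h(u)+u\,h(u')$.

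Take $u=\min\{\alpha^{1/3},11/\gamma\}$ and $u'=\alpha/u$. If $u=\alpha^{1/3}$, use the first bound on $h$ and $u/(u^2-1)\le1/(u-1)$. Otherwise the second bound applies to both $u$ and $u'$. In both cases,
$$h_2(\alpha)\le(1+11/\gamma)\,\eta+\frac{2\beta}{\alpha^{1/3}-1}.$$

Since $h_2\le1$ and $\min\{1,y\}\le y^{3/5}$, we may raise the last term to the power $3/5$. Also, $(1+y)^{1/3}-1\ge\frac14\min\{y,y^{1/3}\}$ for $y>0$. Therefore
$$\gamma\,h_2(1+x/\gamma)\le12\eta+\gamma(8\beta)^{3/5}\big((x/\gamma)^{-3/5}+(x/\gamma)^{-1/5}\big)\le G(x),\tag{9}$$
where we used $\gamma(8\beta)^{3/5}=\Lambda\gamma^{-1/5}$.

It remains to account for the sampling. Let $B_0$ be a uniform batch drawn from the $n-1$ common records, and choose one of its elements uniformly. Replace that element by the remaining record of $D$ to get $B_1$, and by that of $D'$ to get $B_2$. If a dataset has no remaining record, its batch equals $B_0$.

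For an event $A$, let $q_i=\Pr[\mathcal M(B_i)\in A]$ given these batches. Then $\Pr[\mathcal M_{WOR}(D)\in A]-(1+x)\Pr[\mathcal M_{WOR}(D')\in A]$ is the expectation of
$$\gamma\Big(q_1-(1+x)\,q_2-\frac{x(1-\gamma)}\gamma\,q_0\Big).$$
The weights on $q_2$ and $q_0$ sum to $\alpha=1+x/\gamma$. So the bracket is a convex combination of $q_1-\alpha q_2$ and $q_1-\alpha q_0$, each of which is at most $h_2(\alpha)$. Now apply (9). ∎

*Proof of Theorem 13.* We may assume $k\delta_1\le1$, since otherwise the claim is trivial for $C\ge36$. Then $\delta_1\le\Lambda$. Let $K=2+2(\Lambda/\delta_1)^5$.

Fix an iteration and the earlier outputs. Let $U,U'$ be the output laws on $D,D'$, and let $R=dU/dU'\in[0,\infty]$. By Lemma 15,
$$U(R>K)\le2H_{K/2}(U\|U')\le6\delta_1.\tag{10}$$

Let $t=1/6$ and $F(y)=y^{1+t}-1-(1+t)(y-1)$. Since $\mathbb E_{U'}[(R-1)\mathbf 1_{R\le K}]\le0$,
$$\mathbb E_U[R^t\mathbf 1_{R\le K}]\le1+\mathbb E_{U'}[F(R)\mathbf 1_{R\le K}].$$
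For $0\le y\le K$, Taylor's formula reads
$$F(y)=\int_1^KF''(\alpha)(y-\alpha)_+\,d\alpha+\int_0^1F''(\alpha)(\alpha-y)_+\,d\alpha,$$
and $0\le F''(\alpha)\le\alpha^{t-1}$. We have $\mathbb E_{U'}(R-\alpha)_+\le H_\alpha(U\|U')$ and $\mathbb E_{U'}(\alpha-R)_+=\alpha H_{1/\alpha}(U'\|U)$. Applying Lemma 15 in both directions gives
$$\mathbb E_{U'}[F(R)\mathbf 1_{R\le K}]\le\int_1^K\alpha^{t-1}G(\alpha-1)\,d\alpha+\int_1^\infty\alpha^{-t-2}G(\alpha-1)\,d\alpha=O(\Lambda+\delta_1K^t).$$
The terms containing $\Lambda$ are integrable because $3/5<1$ and $t<1/5$. Moreover, $\delta_1K^t\le2\Lambda$. Thus $\mathbb E_U[R^t\mathbf 1_{R\le K}]\le1+O(\Lambda)$, uniformly over the earlier outputs.

Now run all $k$ iterations on $D$. The privacy loss is $Z=\sum\ln R_i$. By (10), some $R_i$ exceeds $K$ with probability at most $6k\delta_1$. Conditioning on one iteration at a time gives
$$\mathbb E\big[e^{tZ}\mathbf 1\{\text{all }R_i\le K\}\big]\le e^{O(k\Lambda)}.$$
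By Markov's inequality, $\Pr[Z>\varepsilon']\le6k\delta_1+\delta\le217\delta/\gamma$ for some $\varepsilon'=O(k\Lambda)+6\ln(1/\delta)$. Since $k\Lambda=O(k^{2/5})$, the theorem follows from (1). ∎

## 7 Constructing Noise Distributions with the Largest Gap

In this section we show that both losses in Theorem 13 already occur for one-dimensional sums with additive noise.

**Theorem 16.** *Let $0<\delta\le1/4$ and $r=2\ln(2/\delta)$. In each case below there is a mechanism that adds symmetric noise to a sum of records from $[-1,1]$, and for which the Poisson accountant certifies $(1,\delta)$ for $k$ iterations at rate $\gamma$. The constants $c_0,C_0>0$ are absolute.*

1. *For every $k\ge C_0r^4$ and a suitable $\gamma\ge1/k$, the $k$ iterations of $\mathcal M_{WOR}$ are not $(c_0k^{2/5}r^{-3/5},\,1/2)$-DP.*
2. *For every $k$ and every rational $\gamma\in[1/k,1/(2r)]$, the $k$ iterations of $\mathcal M_{WOR}$ are not $(\varepsilon',\delta')$-DP for any finite $\varepsilon'$ and any $\delta'<\frac1{72}\min\{1,\delta/(r\gamma)\}$.*

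Both examples use staircase densities. A shift by one moves mass down a single step, which subsampling hides. A shift by two moves the same mass down two steps. The next lemma supplies the certificates.

**Lemma 17.** *Let $\delta$ and $r$ be as above, and let $\omega=P(L=\infty)$. Suppose that $|W|\le1/(2r)$ almost surely under $Q$, that $k\,\mathbb EW^2\le1/(8r)$, and that $k\gamma\omega\le\delta/2$. Then $\varepsilon_\delta(P_\gamma^k,Q^k)\le1$.*

*Proof.* Since $r\ge2$, Taylor's formula gives
$$(1+W)^{r+1}\le1+(r+1)W+3r^2W^2,\qquad(1+W)^{-r}\le1-rW+3r^2W^2.$$
Also, $\mathbb EW=-\gamma\omega$. In either direction, the composed loss therefore satisfies
$$\mathbb E[e^{rZ}\mathbf 1_{Z<\infty}]\le\exp\big(rk\gamma\omega+3r^2k\,\mathbb EW^2\big)\le e^{r/2}.$$
Hence $\Pr[Z>1]\le k\gamma\omega+e^{-r/2}\le\delta$. ∎

*Proof of Theorem 16.* The noise is a symmetric integer variable $N$ plus an independent uniform variable on $[-\frac12,\frac12]$. Let $P$ and $Q$ be the laws of $N+1$ and $N$.

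This pair dominates the mechanism under add/remove. Indeed, shift the noise by $x\in[0,1]$. Its offset from the nearest integer is uniform and independent of $N$, with or without the shift. Given the offset, the two nearest integers are distributed as $(P,Q)$ or as $(Q,Q)$. Negative shifts and the reverse order follow by symmetry.

Under WOR we use the datasets (2). After translation and rounding, an iteration on $D'$ outputs $N$. An iteration on $D$ outputs $N+2$ with probability $\gamma$, and $N$ otherwise.

**Part 1.** Let $u=\lceil(24rk)^{1/5}\rceil$ and $\gamma=u^{-3}$. For large $C_0$ we have $u\ge2r\ge8$. Define
$$\Pr[N=0]=p,\qquad\Pr[N=j]=p\,u^{1-2|j|}\quad(j\ne0),$$
where normalization gives $p\ge1/2$.

The ratio $L$ is at most $1$ on $j\le0$. It equals $u$ at $j=1$ and $u^2$ on $j\ge2$. So $\omega=0$ and $|W|\le1/u\le1/(2r)$. Moreover,
$$\mathbb E(L-1)^2=\mathbb E_PL-1\le u+u^2\Pr[N\ge1]\le3u.$$
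Thus $k\,\mathbb EW^2\le3ku^{-5}\le1/(8r)$, and Lemma 17 gives the certificate.

Under WOR, the output $2$ has probability $\gamma p$ on $D'$ and $(2-\gamma)\gamma p$ on $D$. The squared Hellinger distance is therefore at least $\gamma/25$. By Lemma 5, $(\varepsilon',1/2)$-DP requires $\varepsilon'\ge2k\gamma/25-2\ln2$. Finally, $k\gamma=\Theta(k^{2/5}r^{-3/5})$, and this exceeds any given constant once $C_0$ is large.

**Part 2.** Let $u=1/(2r\gamma)\ge1$. For an integer $d\ge0$, let $p=1/(2d+1+2/u)$ and define
$$\Pr[N=j]=p\quad(|j|\le d),\qquad\Pr[N=j]=p/u\quad(|j|=d+1).$$

Put $\kappa=\min\{1/12,\ \delta/(4r\gamma)\}$, and take the least $d$ with $k\gamma p\le\kappa$. At $d=0$ we have $k\gamma p\ge1/3$, and each increment of $d$ divides $p$ by at most $3$. Hence $\kappa/3\le k\gamma p\le\kappa$.

The ratio $L$ takes the values $0$, $1/u$, $u$, and $\infty$ at $-d-1$, $-d$, $d+1$, and $d+2$, respectively. It equals $1$ elsewhere on the support. So $|W|\le\gamma u=1/(2r)$ under $Q$, and
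$$k\,\mathbb EW^2\le3k\gamma^2up\le\frac{3\kappa}{2r}\le\frac1{8r},\qquad k\gamma\omega=\frac{k\gamma p}u\le2r\gamma\kappa\le\frac\delta2.$$
Lemma 17 again gives the certificate.

Under WOR, the output $d+2$ is impossible on $D'$ and has probability $\gamma p$ on $D$. Any finite $\varepsilon'$ thus requires $\delta'\ge1-(1-\gamma p)^k\ge\kappa/6$. ∎

**The Laplace mechanism.** The same tools handle the other noise distribution studied in [LRKS24].

**Proposition 18.** *Fix $\delta\in(0,1/8]$ and $\delta'\in(0,1)$. Consider all rates $\gamma\ge1/k$ and Laplace scales for which the Poisson accountant certifies $(1,\delta)$. The worst true $\varepsilon$ at $\delta'$, under WOR and add/remove, is $\Theta(k^{1/3})$ as $k\to\infty$.*

*Proof.* Let the scale be $1/\nu$. At shift $1$ we have $L\le e^\nu$ and $P(L=e^\nu)=1/2$. Lemma 14 gives $P(S)\le3/8$, so $S$ is empty. Its second claim then gives $k\gamma^2e^{-\nu}(e^\nu-1)^2\le80$.

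If $\nu\le1$, then $\gamma\nu=O(k^{-1/2})$. Each WOR iteration is then $(O(k^{-1/2}),0)$-DP, and advanced composition [DRV10] bounds the true $\varepsilon$ by $O(1)$.

If $\nu>1$, then $\gamma^2e^\nu=O(1/k)$. At shift $2$ we have $L\le e^{2\nu}$, so $\mathbb EY^{4/3}\le\gamma^{4/3}e^{2\nu/3}=O(k^{-2/3})$. Lemma 6 gives the bound $O(k^{1/3})$.

For the lower bound, take $e^\nu=\lceil(8rk)^{1/3}\rceil$ and $\gamma=e^{-2\nu}$. At shift $1$ we have $|W|\le e^{-\nu}$ and $\mathbb EW^2\le e^{-3\nu}$, so Lemma 17 applies for large $k$. At shift $2$, an output above $2$ has probability $\gamma/2$ under $Q$ and $(2-\gamma)\gamma/2$ under $P_\gamma$. By Lemma 5, the true $\varepsilon$ is $\Omega(k\gamma)=\Omega(k^{1/3})$. ∎

## 8 Discussion

The gap found in [LRKS24] has no bound independent of the number of iterations. Under the hypotheses above, the worst true $\varepsilon$ grows with exponent $1/3$ for Laplace noise and $3/8$ for Gaussian noise. For arbitrary mechanisms the exponent is $2/5$, and $\delta$ must also be allowed to grow by roughly a factor of $1/\gamma$.

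Our results have several limits. The Gaussian formula is asymptotic, and we give no rate of convergence, so it does not replace numerical accounting for a particular run. Under substitution we prove only its lower bound, and for reshuffling only a lower bound of the same order. Theorems 13 and 16 differ by powers of $\ln(1/\delta)$. All our lower bounds use worst-case datasets and the release of every iteration.

For practitioners, the consequence is that no fixed correction factor turns a Poisson value of $\varepsilon$ into a valid one for fixed-size batches. The accounting should be redone for the sampler actually used. For the Gaussian mechanism this matters most when the sampling rate is well below $1/\sqrt k$.

## References

- [ABDH24] M. S. M. S. Annamalai, B. Balle, E. De Cristofaro, J. Hayes. To shuffle or not to shuffle: Auditing DP-SGD with shuffling. arXiv:2411.10614.
- [ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.
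- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.
- [BDLS20] Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
- [BEBP24] J. Birrell, R. Ebrahimi, R. Behnia, J. Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456.
- [Bok26] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120.
- [CGK+24a] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? ICML 2024.
- [CGK+24b] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. Scalable DP-SGD: Shuffling vs. Poisson subsampling. arXiv:2411.04205.
- [CW14] T. T. Cai, Y. Wu. Optimal detection of sparse mixtures against a given null distribution. IEEE Transactions on Information Theory, 2014.
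- [DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics, 2004.
- [DRV10] C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [FMT26] V. Feldman, A. McMillan, K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.
- [Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Mathematical Methods of Statistics, 1997.
- [LMV15] J. G. Ligo, G. V. Moustakides, V. V. Veeravalli. Detecting sparse mixtures: Rate of decay of error probability. arXiv:1509.07566.
- [LRKS24] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.
- [WBK20] Y.-X. Wang, B. Balle, S. P. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. Journal of Privacy and Confidentiality, 2020.
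- [ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.
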